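# BLACK-BOX DISCRETIZATION OF INVEX PROGRAMS CANNOT BE EFFICIENTLY DERANDOMIZED

Claude

*Autonomous unpublished manuscript*

Semi-infinite programs are usually solved through reduced problems that retain only a few restrictions. We consider invex programs with $n$ variables and $m$ restrictions which satisfy Slater's condition and whose reduced problems have unique solutions. Clarkson's random sampling solves them with an expected number $O(n\log m)$ of reduced problems, each with at most $6n^2$ restrictions. We prove that randomness is indispensable when the data are accessed only through reduced problems and a bounded number of local evaluations. A deterministic method retaining at most $s$ restrictions at a time needs, in the worst case, $2^{\Omega(\sqrt{n/\log m})}$ reduced problems just to find a point satisfying more than $2s$ restrictions. The hard programs are smooth and nondegenerate, but not coercive. The same bound holds for abstract LP-type problems of dimension $n$.

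*AMS 2020 Subject Classification:* 90C34, 90C29, 90C60, 68Q17.

*Key words:* semi-infinite programming, invexity, exchange method, LP-type problem, derandomization.

## INTRODUCTION

Discretization and exchange methods are basic tools of semi-infinite programming (see [12]). They solve the problem under a few of its restrictions, inspect the solution, and choose new restrictions. In the convex case they rest on the fact that $n$ suitable restrictions determine the optimum of a program in $n$ variables.

Hanson [11] showed that Kuhn-Tucker sufficiency survives when convexity is weakened to what is now called invexity. Caristi, Ferrara and Ştefănescu [3] carried the reduction to $n$ restrictions over to multiobjective semi-infinite programs, under the still weaker $(\Phi,\rho)^w$-invexity. They stress the computational interest of this result, since it limits the combinations of restrictions to be examined. This raises the question of how many combinations a method really has to examine.

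For randomized methods there is a very good answer. Clarkson [6] reduces a problem with $m$ restrictions to an expected number $O(n\log m)$ of problems with $O(n^2)$ restrictions. His argument works for all the LP-type problems of Sharir and Welzl [18] (see [8]), and we shall see that it works in the setting of [3]. The deterministic versions of Chazelle and Matoušek [5] and Chan [4] pay a factor $n^{O(n)}$.

Here we prove that a factor exponential in a power of $n$ is unavoidable. Let $0<\gamma\le 1$, and let a deterministic method solve at most
$$2^{\gamma q/4-1},\qquad q=\Big\lfloor\sqrt{(n-3)/(600\ln m)}\Big\rfloor,$$
reduced problems, each with at most $s$ restrictions. Its only other access to the data is through local evaluations, whose number is bounded by an arbitrary function of $n$ and $m$. Then, on some smooth invex program with uniquely solvable reduced problems, every point it finds satisfies at most $(1+\gamma)s$ restrictions (Theorem 4). In contrast, the solution of *one* random reduced problem violates, on average, a fraction at most $n/(s+1)$ of the restrictions.

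For example, let $m=n^3$. An expected number $O(n\log n)$ of random problems of size $6n^2$ gives a properly efficient solution. A deterministic method needs $2^{\Omega(\sqrt{n/\log n})}$ problems to find a feasible point, even if each problem contains a third of all the restrictions.

The closest earlier lower bounds concern oracles that describe a single step or a single vertex. Gärtner [7] proved an exponential deterministic bound for abstract optimization problems, where the oracle only returns some improvement. For acyclic unique sink orientations of the $n$-cube, Schurr and Szabó [17] proved an almost quadratic bound. The recent preprint [19] raises it to $n^{\Omega(\log n)}$, even for randomized algorithms. By Clarkson's theorem, no superpolynomial bound valid for randomized algorithms can extend to subproblems of size $6n^2$. We know of no earlier deterministic bound in that range which is superpolynomial in $n$ and $m$.

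The problem considered is
$$(VP):\quad \min\{f(x)\mid x\in X_0,\ g(x,y)\le 0\ \ \forall y\in Y\},$$
where $X_0\subseteq\mathbb R^n$ is open, and $f=(f_1,\dots,f_p)$ and all $g(\cdot,y)$ are continuously differentiable. Throughout, $Y$ is a finite set with $m\ge3$ elements, for instance a fine grid. Of course, a lower bound for finite index sets is also one for the class of all compact index sets.

Fix positive weights $\lambda_1,\dots,\lambda_p$ with sum 1 and put $f_\lambda=\sum_i\lambda_if_i$. For $G\subseteq Y$, the *reduced problem* is
$$(P_G):\quad \min\{f_\lambda(x)\mid x\in X_0,\ g(x,y)\le 0\ \ \forall y\in G\}.$$
Every solution of $(P_Y)$ is a properly efficient solution of $(VP)$, by [10]. We write $C(x)=\{y\in Y\mid g(x,y)\le0\}$.

*Definition* 1. $(VP)$ is said to be regular if some $x^0\in X_0$ satisfies $g(x^0,y)<0$ for all $y\in Y$, and every $(P_G)$ has a unique solution, denoted $x(G)$.

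*Definition* 2. A method of width $s$ knows $X_0$ and $Y$, and accesses a regular problem through two kinds of calls.

1. A *reduction* submits $G\subseteq Y$ with $|G|\le s$ and receives $x(G)$.
2. An *evaluation* submits $x\in X_0$ and receives the germs at $x$ of $f$ and of all $g(\cdot,y)$, hence their values and derivatives.

The method ends by returning a point. It is deterministic if each call, and the returned point, is a function of the previous answers.

No limit is placed on memory or on computation between calls. In particular, a method may always look for the most violated restrictions.

## INVEXITY AND LP-TYPE PROBLEMS

We use invexity in its original form for the negative results, and in the weak form of [3] for the positive one.

*Definition* 3. $(VP)$ is said to be invex if for all $x,a\in X_0$ there is $\eta\in\mathbb R^n$ such that
$$\langle\nabla h(a),\eta\rangle\le h(x)-h(a)\tag{1}$$
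holds simultaneously for $h=f_1,\dots,f_p$ and $h=g(\cdot,y)$, $y\in Y$.

As in [3], a function $\varphi$ is called strictly quasi-convex if it is quasi-convex and $\varphi(tc+(1-t)c')<0$ whenever $\varphi(c)<0$, $\varphi(c')\le0$ and $0<t<1$.

*Definition* 4. $(VP)$ is said to be weakly invex if there are $\Phi:X_0\times X_0\times\mathbb R^{n+1}\to\mathbb R$ and functions $\rho_h\ge0$ with the following properties for all $x,a\in X_0$. The function $\Phi(x,a,\cdot)$ is strictly quasi-convex, $\Phi(x,a,(0,r))\ge0$ for $r\ge0$, and
$$\Phi(x,a,(\nabla h(a),\rho_h(x,a)))\le h(x)-h(a)$$
for $h=f_\lambda$ and $h=g(\cdot,y)$, $y\in Y$.

An invex problem is weakly invex, with $\Phi(x,a,(v,r))=\langle v,\eta\rangle$.

*Definition* 5 ([18]). A function $w:2^Y\to\mathbb R$ is an LP-type problem if, for all $F\subseteq G\subseteq Y$ and $y\in Y$:

1. $w(F)\le w(G)$;
2. if $w(F)=w(G)<w(G\cup\{y\})$, then $w(F)<w(F\cup\{y\})$.

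An element $y$ is a *violator* of $G$ if $w(G\cup\{y\})>w(G)$. A *basis* of $G$ is a minimal subset of $G$ with the same value. The *dimension* of $w$ is the largest size of a basis.

*Definition* 6. A *ranking* is a nondecreasing map $w$ from $2^Y$ onto some $\{1,\dots,N\}$ whose fibres are intervals:
$$w^{-1}(k)=\{G\mid B_k\subseteq G\subseteq C_k\},\qquad k=1,\dots,N.$$

*Remark* 1. If $w$ is a ranking and $w(G)=k$, then $B_k$ is the only basis of $G$ and $Y\setminus C_k$ is its set of violators. Hence a ranking is an LP-type problem of dimension $\max_k|B_k|$. Moreover, $N\le2^m$, and monotonicity gives
$$B_k\subseteq C_l\ \Longrightarrow\ k\le l.\tag{2}$$

## SUFFICIENCY OF RANDOM SAMPLING

The theorem of this section combines known arguments. Its first part is the reasoning of Theorems 1 and 5 of [3], the second is the sampling lemma ([9], [2]), and the third is Clarkson's algorithm [6].

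**THEOREM 1.** *Let $(VP)$ be regular and weakly invex.*

(i) *Every $G\subseteq Y$ contains a set $B$ with $|B|\le n$ and $x(B)=x(G)$.*

(ii) *If $G$ consists of $s$ independent draws from a probability $\sigma$ on $Y$, then the expectation of $\sigma(Y\setminus C(x(G)))$ is at most $n/(s+1)$.*

(iii) *A randomized method of width $6n^2$ finds $x(Y)$ with an expected number of at most $6n\ln m+2$ reductions, and as many evaluations.*

*Proof.* (i) Put $a=x(G)$. By the theorems of Fritz John and Carathéodory, $0$ is a convex combination, with positive coefficients, of the gradients at $a$ of at most $n+1$ functions. These are taken among $f_\lambda$ and the restrictions of $G$ active at $a$.

No point $x$ can satisfy $h(x)\le h(a)$ for all these functions with one inequality strict. Otherwise strict quasi-convexity would give $\Phi(x,a,(0,r))<0$ for some $r\ge0$. Taking $x=x^0$ shows that $f_\lambda$ is one of the functions. Thus the set $B$ of restrictions involved has at most $n$ elements, and the same observation shows that $a$ solves $(P_B)$.

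(ii) Draw $s+1$ indices. By (i), at most $n$ of the draws determine the solution for the whole sample. Omitting any other draw leaves this solution unchanged, so the omitted restriction is satisfied. By symmetry, the last draw is violated by the solution for the first $s$ with probability at most $n/(s+1)$.

(iii) Give each index the weight 1. In each round, draw $6n^2$ indices independently, proportionally to the weights. Solve the reduced problem and find the set $V$ of violated restrictions. Stop if $V=\emptyset$. If $V$ carries at most $1/(3n)$ of the total weight, double the weights in $V$. By (ii) and Markov's inequality, each round stops or doubles with probability at least $1/2$.

Let $B$ be given by (i) for $G=Y$. A nonempty $V$ meets $B$. Otherwise the current solution would be feasible for $(P_B)$ with value at most $f_\lambda(x(Y))$, and so would equal $x(Y)$. After $k\ge1$ doublings we therefore have $2^{k/n}\le m\,e^{k/(3n)}$, whence $k\le 3n\ln m$. □

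## NECESSITY OF RANDOM SAMPLING

In this section we prove the lower bound for LP-type problems. Each query will add one variable to an auxiliary linear program, making the queried set feasible. The difficulty is to keep all bases small although the number of variables is huge. This is achieved by giving each variable a small random bonus.

The next lemma is the main step. It borrows two ideas: geometric or exponential shifts leave few near-ties ([14], [16]), and a mixed strategy can be replaced by a small sample ([1], [15]). We need a bound that holds for all probabilities on $Y$ at once, and for sets chosen in response to the earlier shifts.

**LEMMA 1.** *Let $0<\gamma\le1$ and let $q,T$ be positive integers with $T\le2^{\gamma q/4-1}$. For each $i\le T$, let $G_i\subseteq Y$ be a given function of nonnegative integers $j_1,\dots,j_{i-1}$. Then there are integers $j_1,\dots,j_T\in[0,\gamma q/4]$ such that, for every probability $\mu$ on $Y$ and every $\tau\le T$, the maximum*
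$$\max_{1\le i\le\tau}\big(\mu(G_i)+j_i/q\big)\tag{3}$$
*is attained by at most $600q^2\ln m$ indices.*

*Proof.* Let $j$ be a random integer with $\Pr(j=k)=2^{-k-1}$ for $k\ge0$. We first show that, for every $a>0$, the variable $x=a4^j$ satisfies
$$\mathbb E\,e^{(x-x^2)/6}\le1.\tag{4}$$
This is obvious if $a\ge1$. Otherwise let $b\ge1$ be the least integer with $a4^b\ge1$, and consider the contributions to $\mathbb E\,(e^{(x-x^2)/6}-1)$.

If $j=k<b$, then $x<4^{k-b+1}\le 1$ and $0\le(x-x^2)/6\le1/24$, so that $e^{(x-x^2)/6}-1\le x/5$. These values contribute at most
$$\frac15\sum_{k<b}2^{-k-1}4^{k-b+1}<\frac25\,2^{-b}.$$
The value $j=b$ contributes at most 0. If $j>b$, then $x\ge4$ and $(x-x^2)/6\le-2$. These values contribute at most $-(1-e^{-2})2^{-b-1}<-\frac25 2^{-b}$. This proves (4).

Now let $j_1,\dots,j_T$ be independent copies of $j$. For a probability $\mu$ and $\ell\in\{1,\dots,2q+1\}$, put
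$$x_i(\mu,\ell)=4^{\,q\mu(G_i)+j_i-\ell},\qquad S_\tau(\mu,\ell)=\sum_{i\le\tau}\big(x_i(\mu,\ell)-x_i(\mu,\ell)^2\big).$$
Since $G_i$ depends only on $j_1,\dots,j_{i-1}$, inequality (4) shows that $e^{S_\tau(\mu,\ell)/6}$ is a nonnegative supermartingale starting from 1. By the maximal inequality, it ever exceeds $m^{5q^2}$ with probability at most $m^{-5q^2}$.

Set $r=2q^2$, and let $\mathcal M$ be the set of empirical measures of sequences of $r$ points of $Y$. Then $|\mathcal M|\le m^{2q^2}$. So, except with probability at most $(2q+1)m^{-3q^2}<1/2$, we have
$$S_\tau(\mu',\ell)\le30q^2\ln m\quad\text{for all }\mu'\in\mathcal M\text{ and all }\ell,\tau.\tag{5}$$
Also, some $j_i$ exceeds $\gamma q/4$ with probability at most $T2^{-\gamma q/4}\le1/2$. Hence we can fix $j_1,\dots,j_T\le\gamma q/4$ satisfying (5). The sets $G_i$ are now fixed too.

Let $\mu$ be any probability on $Y$, and let $\mu'$ be the empirical measure of $r$ independent draws from $\mu$. Jensen's inequality gives
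$$\mathbb E\,x_i(\mu',\ell)\ge x_i(\mu,\ell).$$
Hoeffding's lemma [13] gives $\mathbb E\,e^{\theta(\mu'(G_i)-\mu(G_i))}\le e^{\theta^2/(8r)}$ for all real $\theta$. With $\theta=2q\ln4$ we obtain
$$\mathbb E\,x_i(\mu',\ell)^2\le e^{(\ln2)^2}x_i(\mu,\ell)^2\le2x_i(\mu,\ell)^2 .$$
Taking expectations in (5) therefore yields
$$\sum_{i\le\tau}\big(x_i(\mu,\ell)-2x_i(\mu,\ell)^2\big)\le30q^2\ln m.\tag{6}$$

Finally, let $M\in[0,2]$ be the maximum (3), and take $\ell=\lceil qM\rceil+1$. All $x_i(\mu,\ell)$ with $i\le\tau$ lie in $(0,1/4]$, where $x-2x^2$ is positive and increasing. An index attaining the maximum has $x_i(\mu,\ell)>1/16$, so it contributes more than $7/128>1/20$ to (6). There are thus at most $600q^2\ln m$ such indices. □

We now define the auxiliary program. Fix numbers $\delta_y\in(1-\gamma/4,1)$, $y\in Y$, which together with 1 are linearly independent over $\mathbb Q$. Given sets $G_1,\dots,G_T\subseteq Y$ and nonnegative integers $j_1,\dots,j_T$, put
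$$a_{iy}=\mathbf 1_{G_i}(y)+j_i/q\quad(i\le T),\qquad a_{T+1,y}=1 .$$
Let $\Sigma$ be the simplex with vertices $e_1,\dots,e_{T+1}$ in $\mathbb R^{T+1}$. For $G\subseteq Y$ set
$$\Sigma(G)=\Big\{\nu\in\Sigma\ \Big|\ \sum_i\nu_ia_{iy}\ge\delta_y\ \ \forall y\in G\Big\}.\tag{7}$$
This polytope contains $e_{T+1}$.

Write $\nu\prec\nu'$ if $\nu_i<\nu_i'$ at the largest index where the two points differ. Minimizing successively $\nu_{T+1},\nu_T,\dots$ shows that $\Sigma(G)$ has a least element $\nu(G)$, which is a vertex. List the distinct points $\nu(G)$, $G\subseteq Y$, in increasing order, and let $w(G)$ be the position of $\nu(G)$ in the list.

**LEMMA 2.** (i) *The map $w$ is a ranking.*

(ii) *The value, the basis and the violators of $G_\tau$ depend only on the pairs $(G_i,j_i)$ with $i\le\tau$.*

(iii) *Suppose that the $j_i$ satisfy the conclusion of Lemma 1 and that $|G_i|\le s$ for all $i$. Then $w$ has dimension at most $600q^2\ln m$, and each $G_\tau$ has at least $m-(1+\gamma)s$ violators.*

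*Proof.* (i) Clearly $w$ is nondecreasing. Let $\nu=\nu(G)$ have $k$ nonzero coordinates. Let $C$ be the set of all $y\in Y$ whose inequality in (7) holds at $\nu$, and let $B\subseteq C$ be the set where equality holds. The $a_{iy}$ are rational, so 1 and the $\delta_y$, $y\in B$, lie in the rational span of the nonzero coordinates of $\nu$. Hence $|B|\le k-1$.

Suppose that $\nu(G')=\nu$. Then $G'\subseteq C$. The point $\nu$ is a vertex of $\Sigma(G')$ lying in the relative interior of a face of $\Sigma$ of dimension $k-1$. So at least $k-1$ inequalities indexed by $G'$ are tight at $\nu$. Consequently $B\subseteq G'$ and
$$|B|=k-1.\tag{8}$$

Conversely, let $B\subseteq G'\subseteq C$, so that $\nu\in\Sigma(G')$. Suppose that some $\nu'\in\Sigma(G')$ precedes $\nu$. For small $t>0$, the point $\nu+t(\nu'-\nu)$ precedes $\nu$ and satisfies all the inequalities indexed by $C\supseteq G$. This is impossible, so $\nu(G')=\nu$. Thus the fibre containing $G$ is the interval between $B$ and $C$.

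(ii) The points of $\Sigma$ supported in $\{1,\dots,\tau\}$ precede all the others. So the numbers $a_{iy}$ with $i\le\tau$ determine which $\nu(G)$ are supported there, and they determine these points and their positions in the list. This applies to $\nu(G_\tau)$, because $e_\tau\in\Sigma(G_\tau)$. The corresponding sets $B$ and $C$ are determined by the same numbers.

(iii) Keep the notation of (i) and suppose that $k\ge2$, so that $G\neq\emptyset$. Let $\tau$ be the largest index in the support of $\nu$, and put $\theta=\nu_\tau\in(0,1)$. Consider the matrix game with rows $i<\tau$, columns $y\in G$, and payoff
$$(1-\theta)a_{iy}+\theta a_{\tau y}-\delta_y$$
to the row player. The strategy $(\nu_i/(1-\theta))_{i<\tau}$ guarantees 0. If some strategy guaranteed a positive payoff, we could decrease $\theta$ slightly and obtain a point of $\Sigma(G)$ preceding $\nu$. Hence the game has value 0 and our strategy is optimal.

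Let $\mu$ be an optimal strategy of the column player. Each of the $k-1$ rows used by our strategy is a best reply to $\mu$. That is, it maximizes
$$\sum_y\mu(y)a_{iy}=\mu(G_i)+j_i/q$$
over $i\le\tau-1$. Since $\tau-1\le T$, Lemma 1 and (8) give $|B|\le600q^2\ln m$.

Finally, let $G$ be one of $G_1,\dots,G_T$. Then $\nu_{T+1}=0$, and every $y\in C$ satisfies
$$\sum_{i\le T}\nu_i\mathbf 1_{G_i}(y)\ge\delta_y-\gamma/4>1-\gamma/2 .$$
Summing over $C$ gives $(1-\gamma/2)|C|\le s$, and so $|C|\le(1+\gamma)s$. □

The lower bound for LP-type problems now follows.

**THEOREM 2.** *Let $d,s,T$ be positive integers and $0<\gamma\le1$, with*
$$T\le2^{\gamma q/4-1},\qquad q=\Big\lfloor\sqrt{d/(600\ln m)}\Big\rfloor .\tag{9}$$
*Consider a deterministic algorithm which submits at most $T$ subsets of $Y$, each of size at most $s$, and receives for each its value, its basis and all its violators. Then there is a ranking of dimension at most $d$ on which every submitted set has at least $m-(1+\gamma)s$ violators. In particular, if $m>(1+\gamma)s$, no submitted set contains the basis of $Y$.*

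*Proof.* Given nonnegative integers $j_1,j_2,\dots$, define the sets $G_\tau$ recursively. Let $G_\tau$ be the $\tau$-th set submitted when $G_1,\dots,G_{\tau-1}$ have received the answers described in Lemma 2(ii). If the algorithm submits no further set of size at most $s$, take this and all later sets to be empty. Then $G_\tau$ is a function of $j_1,\dots,j_{\tau-1}$.

Choose the $j_i$ by Lemma 1 and let $w$ be the resulting ranking. By Lemma 2(iii), its dimension is at most $d$. By Lemma 2(ii), the answers used above are the true answers for $w$. So the sets submitted on $w$ are among the $G_\tau$, and Lemma 2(iii) applies to them. □

*Remark* 2. Hiding a single decisive restriction gives a lower bound of order $m/s$ only. For fixed $\gamma$, the bound (9) is superpolynomial in both $m$ and $d$ whenever $(\ln m)^3=o(d)$, and it does not deteriorate as $s$ grows.

## REALIZATION BY INVEX PROGRAMS

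Every LP-type problem can be represented by subsets of a linearly ordered set [8]. We show that a ranking can be represented by a smooth invex program whose number of variables exceeds the dimension by only three. This is a converse to Theorem 1(i).

**THEOREM 3.** *Let $w$ be a ranking of dimension at most $d$, where $d\ge1$, and let $n=d+3$. There is a regular invex problem $(VP)$ on $\mathbb R^n$, with $C^\infty$ data and $f_1=\dots=f_p$, such that the following hold whenever $w(G)=k$.*

(i) *$f_\lambda(x(G))=k$, $C(x(G))=C_k$, and the active restrictions at $x(G)$ are those of $B_k$.*

(ii) *The active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian at $x(G)$ is positive definite.*

(iii) *Every minimizing sequence of $(P_G)$ converges to $x(G)$.*

*Proof.* We build one convex piece for each value of $w$ and then glue the pieces along a line. Fix an order on $Y$, and put
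$$K=2^m+1,\qquad\alpha=\frac1{4d},\qquad\varepsilon=\frac1{16K(d+1)},\qquad Q=(-\varepsilon,\varepsilon)^{d+1}.$$
Points of $Q$ are written $u=(u_0,\dots,u_d)$. For $1\le k\le N$, with $B_k=\{y^1<\dots<y^r\}$, piece $k$ consists of the convex functions
$$F^k(u)=k+\sum_{j=1}^ru_j+\|u\|^2,\qquad
H^k_y(u)=\begin{cases}-u_j&\text{if }y=y^j,\\ u_0-\alpha&\text{if }y\in C_k\setminus B_k,\\ u_0+K&\text{if }y\notin C_k.\end{cases}$$
We add a blank piece $F^0(u)=H^0_y(u)=u_0+K$, with $C_0=\emptyset$.

For $k\ge1$ and $l\ge0$, set $L^{k,l}=F^l+\sum_{y\in B_k}H^l_y$. On $Q$ we have
$$L^{k,k}(u)=k+\|u\|^2,\qquad L^{k,l}(u)\ge k+\tfrac12\quad(l\ne k).\tag{10}$$
The equality is immediate. For the inequality, note that $F^l\ge l-d\varepsilon$ and $H^l_y\ge-\alpha-\varepsilon$, while $d\alpha+2d\varepsilon\le1/2$. If $l\ge1$ and $B_k\subseteq C_l$, then $l\ge k+1$ by (2), which suffices. If $l\ge1$ and $B_k\not\subseteq C_l$, one term is at least $K-\varepsilon$, and $L^{k,l}\ge K$. If $l=0$, every term is at least $K-\varepsilon$. Since $k\le K-1$, this proves (10).

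Next, for all $k\ge1$, $l\ge0$ and $u,u'\in Q$, there is $\eta^l\in\mathbb R^{d+1}$ with
$$\langle\nabla F^k(u),\eta^l\rangle\le F^l(u')-F^k(u),\qquad
\langle\nabla H^k_y(u),\eta^l\rangle\le H^l_y(u')-H^k_y(u)\quad(y\in Y).\tag{11}$$
For $l=k$, take $\eta^l=u'-u$. For $l\ne k$, take
$$\eta^l_0=-2K,\qquad\eta^l_j=H^k_{y^j}(u)-H^l_{y^j}(u')\quad(1\le j\le r),\qquad \eta_j^l=0\quad(j>r).$$
Any two values of the functions $H$ differ by at most $2K$. Thus the second relation in (11) holds for all $y$, with equality for $y\in B_k$, and all coordinates of $\eta^l$ are at most $2K$ in absolute value. By (10),
$$\langle\nabla L^{k,k}(u),\eta^l\rangle=2\langle u,\eta^l\rangle\le4K(d+1)\varepsilon=\tfrac14\le L^{k,l}(u')-L^{k,k}(u).$$
Subtracting the equalities for $y\in B_k$ gives the first relation in (11).

All the assertions of the theorem are invariant under diffeomorphisms. So we may replace $\mathbb R^n$ by the open box
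$$X_0=\mathbb R\times(-\tfrac14,\tfrac14)\times Q,$$
which depends only on $n$ and $m$. Its points are written $x=(t,z,u)$.

Fix a smooth $\chi\ge0$ vanishing outside $(-3/4,3/4)$, with $\sum_{i\in\mathbb Z}\chi(t-i)=1$. Then $\chi=1$ on $[-1/4,1/4]$. Call a *placement* any map $\kappa:\mathbb Z\to\{0,\dots,N\}$ taking each nonzero value exactly once. Given a placement, define
$$P(t,z)=(1+z)\sin^2\pi t+z^2\ge0,$$
$$f_1(x)=\dots=f_p(x)=P(t,z)+\sum_{i\in\mathbb Z}\chi(t-i)F^{\kappa(i)}(u),\tag{12}$$
$$g(x,y)=P(t,z)+\sum_{i\in\mathbb Z}\chi(t-i)H_y^{\kappa(i)}(u).\tag{13}$$

We check (1) at a point $a=(t,z,u)$. In each of the following cases, the functions (12) and (13) all share a nonzero partial derivative at $a$.

- If $\operatorname{dist}(t,\mathbb Z)\ge1/4$, the derivative in $z$ is $\sin^2\pi t+2z>0$.
- If $0<\operatorname{dist}(t,\mathbb Z)<1/4$, the derivative in $t$ is $\pi(1+z)\sin2\pi t\neq0$.
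- If $t\in\mathbb Z$ and $z\ne0$, the derivative in $z$ is $2z$.
- If $t\in\mathbb Z$ and $\kappa(t)=0$, the derivative in $u_0$ is 1.

In these cases a suitable multiple of a coordinate vector satisfies (1), since there are finitely many functions.

There remains the case $t\in\mathbb Z$, $z=0$, $\kappa(t)=k\ge1$. The values and $u$-gradients at $a$ are then those of piece $k$. For $x=(t',z',u')$, inequalities (11) and $P\ge0$ show that (1) holds with
$$\eta=\Big(0,\,0,\,\sum_i\chi(t'-i)\,\eta^{\kappa(i)}\Big).$$
So the problem is invex.

Let $w(G)=k$, let $\kappa(i_k)=k$, and put $x^k=(i_k,0,0)$. Then $f_\lambda(x^k)=k$, and $g(x^k,y)$ equals $0$ on $B_k$, $-\alpha$ on $C_k\setminus B_k$, and $K$ elsewhere. In particular, $x^k$ is feasible for $(P_G)$. By (10), every feasible point $x=(t,z,u)$ of $(P_G)$ satisfies
$$f_\lambda(x)\ge f_\lambda(x)+\sum_{y\in B_k}g(x,y)\ge k+P(t,z)+\chi(t-i_k)\|u\|^2+\tfrac12\big(1-\chi(t-i_k)\big).$$
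Hence $x^k$ is the unique solution, and every minimizing sequence converges to it. This proves (i) and (iii).

The active gradients at $x^k$ are the negatives of distinct coordinate vectors. With all multipliers equal to 1, the Lagrangian near $x^k$ is $k+(1+|B_k|)P(t,z)+\|u\|^2$. This proves (ii).

Finally, $C_N=Y$, so all restrictions are strictly satisfied at $(i_N,0,u)$ with $u=(0,\varepsilon/2,\dots,\varepsilon/2)$. Thus the problem is regular. □

*Remark* 3. The points $x^1,\dots,x^N$, with their multipliers, are feasible solutions of the dual $(MWD_1)$ of [3]. Relation (2) is weak duality for the reduced problems.

We can now prove the main result.

**THEOREM 4.** *Let $n\ge4$, let $s,T,T'$ be positive integers and $0<\gamma\le1$, with*
$$T\le2^{\gamma q/4-1},\qquad q=\Big\lfloor\sqrt{(n-3)/(600\ln m)}\Big\rfloor .$$
*Consider a deterministic method of width $s$ which makes at most $T$ reductions and at most $T'$ evaluations. Then there is a regular invex problem on $\mathbb R^n$, with $m$ restrictions, $C^\infty$ data, and properties* (ii) *and* (iii) *of Theorem 3, on which every point received, evaluated or returned by the method satisfies at most $(1+\gamma)s$ restrictions.*

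*Proof.* Put $d=n-3$, and identify $\mathbb R^n$ with the box $X_0$ by a fixed diffeomorphism. We use two properties of (12) and (13) at a point $x=(t,z,u)$.

First, the germs at $x$ depend only on the pieces $\kappa(i)$ with $|t-i|<1$, and piece $k\ge1$ is determined by $(k,B_k,C_k)$.

Second, one of these integers $i$ has $\chi(t-i)\ge1/2$. For $y\notin C_{\kappa(i)}$ we then have $g(x,y)\ge(K-\varepsilon)/2-\alpha-\varepsilon>0$. Therefore
$$C(x)\subseteq C_{\kappa(i)}.\tag{14}$$

We turn the method into an algorithm for an unknown ranking $w$ of dimension at most $d$. The algorithm simulates the method and defines a placement as it goes.

- When the method submits $G$, the algorithm queries $G$ and learns $k=w(G)$, $B_k$ and $C_k$. If $k$ is not yet placed, it sets $\kappa(i_k)=k$ at the least unassigned positive integer $i_k$. It answers $(i_k,0,0)$.
- When the method evaluates or returns $(t,z,u)$, the algorithm sets $\kappa(i)=0$ at every unassigned $i$ with $|t-i|<1$. It can then supply the germs.

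At every stage only finitely many integers are assigned, so $\kappa$ extends to a placement. The simulation is therefore a run of the method on one of the problems of Theorem 3. In particular, it ends, and it queries at most $T$ sets.

By Theorem 2, there is a ranking for which $|C_k|\le(1+\gamma)s$ for every value $k$ obtained in the simulation. Take the corresponding problem. The points received satisfy $C(x^k)=C_k$ for such a $k$. For the points evaluated or returned, (14) applies with $\kappa(i)$ equal to 0 or to such a $k$. □

Theorems 1 and 4 together give the announced separation.

**COROLLARY 1.** *Fix an integer $c\ge3$, and consider the regular invex problems on $\mathbb R^n$ with $C^\infty$ data and $m=n^c$ restrictions, as $n\to\infty$. In* (ii) *and* (iii), *the number of evaluations is bounded by an arbitrary function of $n$.*

(i) *A randomized method of width $6n^2$ finds a properly efficient solution with an expected number $O(n\log n)$ of calls.*

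(ii) *Every deterministic method of width $\lfloor m/3\rfloor$ which always finds a feasible point needs $2^{\Omega(\sqrt{n/\log n})}$ reductions in the worst case.*

(iii) *Every method of width $\lfloor m/3\rfloor$ which makes polynomially many reductions, and finds a feasible point of each problem with positive probability, needs $\Omega(\sqrt{n/\log n})$ random bits.*

*Proof.* Part (i) follows from Theorem 1, and part (ii) from Theorem 4 with $\gamma=1$.

For (iii), suppose that the method uses at most $b$ bits and $R$ reductions. Run it for all $2^b$ values of the bits and evaluate each returned point. This is a deterministic method which always finds a feasible point, with at most $2^bR$ reductions. Now apply (ii). □

*Remark* 4. All objectives coincide in the hard problems, so changing the weights $\lambda$, or the notion of efficiency used in the reduced problems, does not help. These problems are not coercive, which is permitted in [3]. Theorem 4 says nothing about convex programs in $n$ variables, or about methods that exploit explicit formulas for the data. It also leaves open whether the true exponent is nearer to $\sqrt{n/\log m}$ or to the $n\log n$ of [5] and [4].
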